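# Resilient scalar distributed optimization on robust digraphs: Two pulses per agent suffice for any error range

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed optimization; Event-triggering mechanism; Resilient algorithm; Robust digraph; Lower bound

## Abstract

Event-triggered algorithms for resilient distributed optimization are designed to save transmissions. This paper determines how many transmissions a deterministic algorithm needs. The setting is a fixed, unknown digraph of $n$ agents with a common clock, delays of at most $\tau$ steps, and scalar convex costs whose minimizers lie in a known interval of length $\Delta$. The benign agents must end within a distance $c$ of each other, inside the convex hull of their minimizers.

For every $c>0$, two content-free pulses per agent achieve this in $O(n\tau\Delta/c)$ steps. The result holds on every $(f+1,f+1)$-robust digraph under $f$-total malicious attacks, and on every $(2f+1)$-robust digraph under $f$-local Byzantine attacks. In the worst case over these digraphs, one transmission per agent is not enough, whatever it contains. For fixed $f$, the running time is also optimal up to a constant factor among anonymous algorithms with two transmissions.

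With $4m-2$ pulses, the time falls to $O(mn\tau(\Delta/c)^{1/m})$. In dimension $d$, on $((d+1)f+1)$-robust digraphs, $2d$ vector messages per agent give approximate agreement inside the convex hull of the benign minimizers.

## 1. Introduction

A network of agents cannot in general minimize the average of its cost functions when some agents are controlled by an attacker. Sundaram and Gharesifard [1] proved this and proposed an attainable goal for scalar costs: the benign agents should agree inside the *safety interval* spanned by their own minimizers. Their algorithm combines subgradient steps with the mean subsequence reduced (MSR) filter, whose convergence is governed by graph robustness [2–4]. Su and Vaidya [5] obtained finer guarantees on the weights that the benign costs receive. In these algorithms, every agent transmits at every step.

Event-triggered and self-triggered resilient consensus was developed in [6,7] to lower this cost. Liao et al. [8] brought the idea to optimization. In their RDO-E algorithm, an agent transmits when its state has moved by more than a threshold. To certify an error range $c$, their analysis needs a threshold of $c$ times a factor exponentially small in $n$, and it gives no bound on the number of events. Their Remark 5 describes a trade-off between error and communication. This raises the question studied here: *how many events per agent are needed for a given error range?*

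On complete graphs, standard approximate agreement protocols use $O(\log(\Delta/c))$ broadcasts per agent [9,10]. Exact Byzantine consensus on digraphs [11] has no dependence on $c$, but it uses knowledge of the topology, and its number of transmissions per agent grows with the network. We know of no earlier bound for general robust digraphs that is independent of both $c$ and $n$.

We show that the answer is two. The contributions below concern deterministic algorithms on a fixed digraph with a common clock and bounded delays.

1. For scalar costs with minimizers in $[0,\Delta]$, a pulse-based algorithm (RDO-P) reaches any error range $c>0$ inside the safety interval. It uses two content-free pulses per agent and $O(n\tau\Delta/c)$ steps. Its graph condition covers both sufficient conditions of [8]. The same condition is necessary, even with unlimited communication, for every algorithm that does not know the topology and is safe against $f$-local attacks on all digraphs (Theorem 1). Under a redundancy condition, the two pulses also locate the true benign optimum to within $c$ (Theorem 2).

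2. Without knowledge of the topology, one transmission per agent fails on some $(2f+1)$-robust digraph, even with identifiers and messages of unlimited length (Theorem 3). An anonymous algorithm with two such transmissions needs $\Omega(n\tau\Delta/((f+1)c))$ steps when $n\ge16f+5$ and $c<\Delta/2$ (Theorem 4).

3. Events can be traded against time. For fixed $\kappa\ge2$, $f$, $\tau$ and $n\ge16f+5$, the best worst-case time of an anonymous algorithm with $\kappa$ pulses on $(2f+1)$-robust digraphs is $(\Delta/c)^{\Theta(1/\kappa)}$ as $c\to0$. With $O(\log(\Delta/c))$ pulses, $O(n\tau\log(\Delta/c))$ steps suffice (Theorems 4 and 5).

4. In dimension $d$, under the graph condition of Vaidya [12], $2d$ vector messages per agent give any error range inside the convex hull of the benign minimizers (Theorem 6).

Three ingredients of the algorithm come from earlier work:

- Saving messages by encoding values in time is classical in leader election [13].
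- Relaying a signal after hearing it from $f+1$ neighbors is the rule of Srikanth and Toueg [14] and of certified propagation [15].
- Alternating maximum and minimum phases were used for crash faults by Tseng and Vaidya [16], and for fault-free networks by Charron-Bost and Moran [17].

On a complete graph, the method of [14] already makes all benign agents accept a signal at nearly the same time. On a general robust digraph, the attacker can stop a wave of pulses halfway and restart it much later. The new observation is that, however this is done, the agents that fire near the end of the wave can start a second wave that cannot be stopped.

Section 2 gives the model, Section 3 the results and proofs, Section 4 two examples, and Section 5 the remaining questions. Table 1 collects the notation.

**Table 1.** Nomenclature.

| Symbol | Meaning |
|---|---|
| $\mathcal G=(\mathcal V,\mathcal E)$, $\mathcal V_i^+$ | Digraph with $n$ agents; in-neighbors of agent $i$ |
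| $\mathcal B$, $\mathcal M$ | Benign agents; attackers |
| $\mathcal W$ | Agents that must send the same message to all out-neighbors |
| $f$, $r$ | Bound on the attackers; trigger threshold |
| $\mathcal X_i^*$, $\Psi$ | Minimizers of $f_i$; safety interval |
| $\Delta$, $c$, $\tau$ | Range of the minimizers; error range; delay bound |
| $K$, $h=\Delta/K$ | Length and step of a sweep |
| $x_i$, $y_i$, $z_i$ | Input, intermediate value and output of agent $i$ |

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed digraph on $\mathcal V=\{1,\dots,n\}$ without self-loops. For $\mathcal S\subseteq\mathcal V$, put
$$\mathcal Y^r_{\mathcal S}=\{i\in\mathcal S:|\mathcal V_i^+\setminus\mathcal S|\ge r\}.$$

**Definition 1** ([2,3]). The digraph is *$(r,s)$-robust* if all nonempty disjoint $\mathcal S_1,\mathcal S_2\subseteq\mathcal V$ satisfy at least one of
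$$\mathcal Y^r_{\mathcal S_1}=\mathcal S_1,\qquad \mathcal Y^r_{\mathcal S_2}=\mathcal S_2,\qquad |\mathcal Y^r_{\mathcal S_1}|+|\mathcal Y^r_{\mathcal S_2}|\ge s.$$
It is *$r$-robust* if it is $(r,1)$-robust.

### 2.2. Formulation of the distributed optimization problem

The agents are divided into a nonempty benign set $\mathcal B$ and a set $\mathcal M$ of attackers.

**Assumption 1.** Each benign cost $f_i:\mathbb R\to\mathbb R$ is convex and has a nonempty set of minimizers $\mathcal X_i^*\subseteq[0,\Delta]$. Agent $i$ can compute $\min\mathcal X_i^*$.

As in [1,8], the safety interval $\Psi$ is the convex hull of $\bigcup_{i\in\mathcal B}\mathcal X_i^*$.

**Definition 2.** Let $0<c<\Delta$. An algorithm *achieves the error range $c$ in $T$ steps* if, after steps $0,\dots,T-1$, the benign agents output values with
$$z_i\in\Psi,\qquad |z_i-z_j|\le c\qquad(i,j\in\mathcal B).\tag{1}$$

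### 2.3. Event-triggering mechanism

At each step, an agent reads the messages that have arrived and may then broadcast one message to its out-neighbors. A broadcast is an *event*. A *pulse* is a message without content. A receiver knows the link on which each message arrives, and can count the messages on each link.

**Assumption 2.** The agents share the step counter and know $f$, $\tau$ and $\Delta$. A message sent at step $k$ arrives at a step in $\{k+1,\dots,k+\tau\}$, chosen adversarially for each receiver.

**Definition 3.** An algorithm is *local* if each agent acts deterministically, using only:

- the parameters $n,f,\tau,\Delta,c$ and the step counter;
- its own cost;
- its label and the labels of its in-neighbors;
- the messages it has received, with their arrival times.

It is *anonymous* if it uses labels only to tell incoming links apart.

Our algorithms are anonymous. They use $n$ only to choose the sweep length for a given $c$, and an upper bound on $n$ can be used instead.

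**Remark 1.** Clock offsets can be absorbed into $\tau$. Suppose that clocks differ by at most $\sigma$ steps, and let receivers hold each message for $\sigma$ steps. Measured on the local clocks, all delays then lie between $1$ and $\tau+2\sigma$.

### 2.4. Attack models

Attackers know the whole system and may cooperate. The attack is *$f$-total* if $|\mathcal M|\le f$. It is *$f$-local* if $|\mathcal V_i^+\cap\mathcal M|\le f$ for all $i\in\mathcal B$. Every $f$-total attack is $f$-local, and all attacks below are $f$-local.

A *malicious* attacker broadcasts arbitrary messages at arbitrary steps. A *Byzantine* attacker may also treat its out-neighbors differently. To handle both models together, put $\mathcal W=\mathcal V$ in the malicious model and $\mathcal W=\mathcal B$ in the Byzantine model.

**Definition 4.** A set $\mathcal S\subseteq\mathcal W$ is *$r$-closed* if it contains a benign agent and each of its benign agents has fewer than $r$ in-neighbors in $\mathcal W\setminus\mathcal S$. The pair $(\mathcal G,\mathcal M)$ satisfies *condition $\mathrm C_r$* if every two $r$-closed sets intersect.

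In the Byzantine model, $\mathrm C_r$ says that the subgraph induced by $\mathcal B$ is $r$-robust. For $r=f+1$, this is the condition used in [3,4].

**Definition 5.** An algorithm is *safe* if its benign outputs lie in $\Psi$ on every digraph with $n$ agents, under every $f$-local malicious attack.

A safe algorithm may fail to agree on a poorly connected network, but it never leaves the safety interval.

## 3. Main results

### 3.1. Algorithm design

Fix integers $K\ge1$ and $r\ge f+1$, with $r=f+1$ unless stated otherwise. Put $h=\Delta/K$ and $\ell(k)=\Delta-kh$ for $k\in\mathbb Z$.

A common level moves down from $\Delta$ to $0$ and then back up, and each agent fires once in each direction. Let $a_{ij}$ be the step at which agent $i$ first receives a pulse from $j$, with $a_{ij}=\infty$ if it receives none.

> **Algorithm 1.** Pulse-based resilient distributed optimization (RDO-P), for agent $i$.
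>
> 1. Set $x_i=\min\mathcal X_i^*$.
> 2. *Downward sweep, at steps $k=0,\dots,K$.* Let $k_i$ be the first $k$ at which $\ell(k)\le x_i$, or at least $r$ in-neighbors $j$ have $a_{ij}\le k$. At that step, send a pulse and set $y_i=\max\{x_i,\ell(k_i)\}$.
> 3. *Upward sweep, at steps $K+\tau+t$ for $t=0,\dots,K$.* An in-neighbor $j$ is *counted at $t$* if
>
>    (a) a second pulse from $j$ has arrived, or
>
>    (b) $a_{ij}>K+\tau-t$.
>
>    Let $t_i$ be the first $t$ at which $th\ge y_i$, or at least $r$ in-neighbors are counted. At that step, send a pulse.
> 4. Output $z_i=\min\{y_i,t_ih\}$.

Test (b) refers only to steps up to $K+\tau$, so the agent can evaluate it. Each benign agent sends exactly two pulses, whatever the attackers do. The algorithm takes $2K+\tau+1$ steps.

Rule (b) handles a malicious agent that delays or withholds its first pulse. By doing so it slows the downward wave, but it is then counted early in the upward wave.

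For $j\in\mathcal W\cap\mathcal M$, let $k_j$ and $K+\tau+t_j$ be the steps of its first and second pulses, with $\infty$ for a missing pulse. Then
$$k_j+1\le a_{ij}\le k_j+\tau\qquad(i\in\mathcal B,\ j\in\mathcal V_i^+\cap\mathcal W),\tag{2}$$
and (a) holds for $j$ at every $t\ge t_j+\tau$.

In Section 3.5 the algorithm is called repeatedly. In call $p$, the $(2p-1)$-th and $2p$-th pulses on a link serve as the first and second pulses, whenever they arrive. The bounds above remain true, because the $m$-th arrival on a link occurs between $1$ and $\tau$ steps after the $m$-th transmission. For this purpose, the proofs of safety and agreement allow arbitrary inputs $x_i\in[0,\Delta]$, and allow $k_j$ and $t_j$ to be negative for attackers.

### 3.2. Convergence analysis for the f-total and f-local models

The first lemma relates $\mathrm C_r$ to robustness, by the counting argument of [2,3].

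**Lemma 1.**

1. *In the malicious model, $\mathrm C_{f+1}$ holds for every $\mathcal M$ with $|\mathcal M|\le f$ if and only if $\mathcal G$ is $(f+1,f+1)$-robust.*
2. *In both models, if $\mathcal G$ is $(r+f)$-robust, then $\mathrm C_r$ holds for every $f$-local $\mathcal M$.*

**Proof.** (1) Let $\mathcal S_1,\mathcal S_2$ be disjoint and $(f+1)$-closed. Then $\mathcal Y^{f+1}_{\mathcal S_p}\subseteq\mathcal M$ for $p=1,2$, while each $\mathcal S_p$ contains a benign agent. So all three alternatives of Definition 1 fail. Conversely, suppose that all three fail for some pair. Then $\mathcal M=\mathcal Y^{f+1}_{\mathcal S_1}\cup\mathcal Y^{f+1}_{\mathcal S_2}$ has at most $f$ elements and makes both sets $(f+1)$-closed.

(2) If $\mathcal S$ is $r$-closed, each agent of $\mathcal S\cap\mathcal B$ has at most $r-1+f$ in-neighbors outside $\mathcal S\cap\mathcal B$. An $(r+f)$-robust digraph has no two disjoint nonempty sets with this property. ∎

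We use the following fact several times:
$$j\in\mathcal B,\quad k\in\mathbb Z,\quad k<k_j\quad\Longrightarrow\quad y_j<\ell(k).\tag{3}$$
For $k\ge0$, it holds because $j$ did not fire at $k$, so both $x_j$ and $\ell(k_j)$ are below $\ell(k)$. For $k<0$, it holds because $\ell(k)>\Delta$.

**Lemma 2.** *On every digraph and under every $f$-local Byzantine attack,*
$$\min_{j\in\mathcal B}x_j\le\min_{j\in\mathcal B}y_j\le z_i\le\max_{j\in\mathcal B}x_j\qquad(i\in\mathcal B).\tag{4}$$
*In particular, RDO-P is safe.*

**Proof.** A benign agent with the smallest $k_i$ has heard from at most $f<r$ in-neighbors when it fires. It therefore fires because $\ell(k_i)\le x_i$. Hence $\ell(k_i)\le\max_{\mathcal B}x_j$ for every benign $i$, and $x_i\le y_i\le\max_{\mathcal B}x_j$. Since $z_i\le y_i$, this proves the first and last inequalities.

For the middle inequality, take a benign $i$ with the smallest $t_i$. It suffices to show that $t_ih\ge\min_{\mathcal B}y_j$. Either $t_ih\ge y_i$, or $i$ counts some benign $j$ at $t_i$. No benign second pulse has arrived yet, so $j$ is counted by (b). Then (2) gives $k_j>K-t_i$, and (3) gives $y_j<\ell(K-t_i)=t_ih$. ∎

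The next lemma finds a step at which no relevant pulse is in transit. Put $P=(n-1)\tau+1$, so that $P\le n\tau$.

**Lemma 3.** *Let $u_j\in\mathbb Z\cup\{\infty\}$ for $j\in\mathcal W$, and let $u^*$ be one of the finite values. There is an integer $s$ with $u^*-P\le s<u^*$ such that no $u_j$ lies in $(s-\tau,s]$.*

**Proof.** The choices $s=u^*-1-p\tau$ for $p=0,\dots,n-1$ give $n$ disjoint intervals. None contains $u^*$, and there are at most $n-1$ other values. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal M$ be $f$-local, in either the malicious or the Byzantine model.*

1. *If $\mathrm C_{f+1}$ fails, then for every safe local algorithm there are costs and a behavior of $\mathcal M$ for which two benign agents output $0$ and $\Delta$.*
2. *If $\mathrm C_r$ holds for some $r\ge f+1$, then the outputs of RDO-P with threshold $r$ lie in $\Psi$ and satisfy*
$$|z_i-z_j|\le 2n\tau h\qquad(i,j\in\mathcal B).\tag{5}$$

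**Proof** (*Necessity*). We use an indistinguishability argument like those for safe broadcast in [18]. Let $\mathcal S_1,\mathcal S_2$ be disjoint $(f+1)$-closed sets. Put $v_1=0$ and $v_2=\Delta$, and let all delays equal $1$. Let $\sigma_{j,p}$ be the sequence of broadcasts that agent $j$ would make if it had cost $|x-v_p|$ and no in-neighbors.

Consider the following run on $\mathcal G$. The agents of $\mathcal S_p\cap\mathcal B$ have cost $|x-v_p|$, and the other benign costs are arbitrary. In the malicious model, each attacker $j\in\mathcal S_p$ broadcasts $\sigma_{j,p}$, and the other attackers are silent. In the Byzantine model, each attacker $j$ sends $\sigma_{j,p}$ to its out-neighbors in $\mathcal S_p$, for $p=1,2$.

Fix $p$. Form $\mathcal G_p$ by keeping only the edges that enter $\mathcal S_p\cap\mathcal B$. On $\mathcal G_p$, let the agents of $\mathcal W\setminus\mathcal S_p$ be malicious and repeat their broadcasts from the first run. Let all other agents be benign, with cost $|x-v_p|$. This attack is $f$-local because $\mathcal S_p$ is $(f+1)$-closed.

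By induction on the step, the agents of $\mathcal S_p\cap\mathcal B$ receive the same messages in both runs. Safety forces them to output $v_p$ on $\mathcal G_p$, so they do so on $\mathcal G$.

(*Sufficiency*) Lemma 2 gives $z_i\in\Psi$. We prove (5) in three steps.

*Step 1: the late agents of the downward sweep form a closed set.* Let $k^*=\max_{\mathcal B}k_i$. By Lemma 3, choose $s$ with $k^*-P\le s<k^*$ such that no $k_j$ with $j\in\mathcal W$ lies in $(s-\tau,s]$. Put
$$\mathcal Z=\{j\in\mathcal W:k_j>s\}.\tag{6}$$
This set contains a benign agent, since $k^*>s$.

Let $i\in\mathcal Z\cap\mathcal B$. Each in-neighbor $j\in\mathcal W\setminus\mathcal Z$ has $k_j\le s-\tau$, so $a_{ij}\le s$. If $s\ge0$, there are fewer than $r$ such $j$, because $i$ had not fired by step $s$. If $s<0$, all such $j$ are attackers, so there are at most $f<r$. Thus $\mathcal Z$ is $r$-closed.

*Step 2: these agents are counted early in the upward sweep.* Put $t_0=K+\tau-s$, which is positive. For benign $j\in\mathcal Z$, (3) gives $y_j<(K-s)h$. Hence
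$$t_j\le K-s=t_0-\tau\qquad(j\in\mathcal Z\cap\mathcal B),\tag{7}$$
and $j$ is counted by (a) at every $t\ge t_0$. For an attacker $j\in\mathcal Z$ and $t\ge t_0$, (2) gives $a_{ij}>s\ge K+\tau-t$, so $j$ is counted by (b). From $t_0$ on, every member of $\mathcal Z$ is therefore counted by all its benign out-neighbors.

*Step 3: the upward wave cannot stall.* Let $t^*=\max_{\mathcal B}t_i$, and suppose that $t^*\ge t_0+P$. By Lemma 3, choose $s'$ with $t_0\le s'<t^*$ such that no $t_j$ with $j\in\mathcal W$ lies in $(s'-\tau,s']$. Put
$$\mathcal Z'=\{j\in\mathcal W\setminus\mathcal Z:t_j>s'\}.$$
By (7), a benign agent attaining $t^*$ is not in $\mathcal Z$, so it is in $\mathcal Z'$.

Every $j\in\mathcal W\setminus\mathcal Z'$ either lies in $\mathcal Z$ or has $t_j\le s'-\tau$. In both cases it is counted at $s'$. A benign agent of $\mathcal Z'$ has not fired by $s'$, so it has fewer than $r$ in-neighbors in $\mathcal W\setminus\mathcal Z'$. Thus $\mathcal Z'$ is $r$-closed and disjoint from $\mathcal Z$, which contradicts $\mathrm C_r$. It follows that
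$$t^*\le t_0+P-1\le K-k^*+2P+\tau-1\le K-k^*+2n\tau.$$

Every benign $j$ has $y_j\ge\ell(k^*)$. With Lemma 2, we obtain
$$\ell(k^*)\le z_i\le t^*h\le\ell(k^*)+2n\tau h\qquad(i\in\mathcal B),\tag{8}$$
which proves (5). ∎

Theorem 1 and Lemma 1 give the following result for the attack models of [8].

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $0<c<\Delta$, and take $K=\lceil2n\tau\Delta/c\rceil$. RDO-P uses two pulses per benign agent and $2K+\tau+1$ steps.*

1. *It achieves the error range $c$ against all $f$-total malicious attacks if and only if $\mathcal G$ is $(f+1,f+1)$-robust.*
2. *It achieves the error range $c$ against all $f$-local malicious or Byzantine attacks if $\mathcal G$ is $(2f+1)$-robust.*

**Remark 2.** Among safe local algorithms, unlimited communication solves the problem on no more networks than two pulses do. Algorithms that know the topology, or that are safe only against $f$-total attacks, are outside this comparison.

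### 3.3. Optimality analysis

RDO-P uses the costs only through their minimizers. It gives the safety-interval guarantee sought in [1,8], and we do not claim the weight guarantees of [5]. Remark 6 of [8] asks about the true optimum on general networks when the costs are redundant. The next theorem treats scalar costs with a common minimizer.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal M$ be $f$-local. Suppose that $\mathcal X^*=\bigcap_{i\in\mathcal B}\mathcal X_i^*$ is nonempty, and that*
$$\bigcap_{i\in\mathcal S\cap\mathcal B}\mathcal X_i^*=\mathcal X^*\quad\text{for every $(f+1)$-closed set }\mathcal S.\tag{9}$$
*Then $x^*=\min\mathcal X^*$ minimizes $\sum_{i\in\mathcal B}f_i$, and every benign output of RDO-P satisfies $x^*-n\tau h\le z_i\le x^*$.*

**Proof.** The point $x^*$ minimizes every benign cost, and $x^*=\max_{\mathcal B}x_j$. Lemma 2 gives $\ell(k^*)\le z_i\le x^*$.

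Step 1 above did not use $\mathrm C_r$, so the set $\mathcal Z$ in (6) is $(f+1)$-closed. By (9), some benign $j\in\mathcal Z$ has $x_j=x^*$. Then (3) gives
$$x^*\le y_j<\ell(s)\le\ell(k^*)+n\tau h.\qquad∎$$

**Remark 3.** On a complete graph under an $f$-total attack, each $(f+1)$-closed set contains at least $n-2f$ benign agents. In that case, if $\mathcal X^*\neq\emptyset$, (9) follows from the $2f$-redundancy of [19].

### 3.4. Lower bounds on events and time

Both lower bounds use *layered networks*. Such a network has a *core*, which is a complete digraph on $4f+2$ agents that hears nobody else. The other agents are arranged in layers. Each has at least $2f+1$ in-neighbors, all in the preceding layer, where the core is layer $0$.

Every layered network is $(2f+1)$-robust. Indeed, let $\mathcal S$ be nonempty with $\mathcal Y^{2f+1}_{\mathcal S}=\emptyset$. A member of $\mathcal S$ in the earliest possible layer must belong to the core. Hence $\mathcal S$ omits at most $2f$ core agents, and any two such sets intersect.

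Write $g_v(x)=|x-v|$. If the whole core is benign and has cost $g_v$, it cannot distinguish the run from an attack-free run in which everyone has cost $g_v$. An algorithm satisfying (1) must therefore make the core output $v$, and all other benign outputs must be within $c$ of $v$.

**Theorem 3.** *Let $n\ge6f+4$ and $c<\Delta/2$. No local algorithm with at most one event per benign agent achieves the error range $c$ on all $(2f+1)$-robust digraphs with $n$ agents under the $f$-total malicious model. This holds for every running time and message length.*

**Proof.** Let all delays equal $1$. Use a layered network whose first layer has $2f+1$ *relays*, each hearing $4f+1$ core agents. The remaining agents hear all the relays. Fix one of them, $i$.

A *configuration* consists of a label, a set of $4f+1$ in-neighbor labels, and a cost in $\{g_0,g_\Delta\}$. Choose a configuration that broadcasts earliest when it receives nothing. If none ever broadcasts, choose any. Label the network so that a relay $w$ has this configuration.

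Consider two attack-free runs $E_0$ and $E_\Delta$. The core has cost $g_0$ in the first and $g_\Delta$ in the second, and all other costs are the same in both. Each core agent also has $4f+1$ in-neighbors. By the choice of $w$, no core agent broadcasts before $w$ does. So $w$ behaves identically in both runs: it uses its only event before hearing anything, or it stays silent.

Split the other relays into sets $\mathcal R_1$ and $\mathcal R_2$ of size $f$. Modify $E_0$ by making $\mathcal R_1$ malicious and having it repeat its broadcasts from $E_\Delta$. Modify $E_\Delta$ by making $\mathcal R_2$ malicious and having it repeat its broadcasts from $E_0$. The core and the benign relays are unaffected.

Agent $i$ receives the same messages in the two modified runs. Its output must be within $c$ of both $0$ and $\Delta$, which is impossible. ∎

**Theorem 4.** *Let $n\ge16f+5$ and $c<\Delta/2$, and put*
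$$J=\Big\lfloor\frac{n-1}{8f+2}\Big\rfloor-1,\qquad Q=\Big\lceil\frac{\Delta}{2c}\Big\rceil.$$
*Suppose that an anonymous local algorithm achieves the error range $c$ in $T$ steps, with at most $\kappa$ events per agent, in every attack-free run on every $(2f+1)$-robust digraph with $n$ agents.*

1. *If $\kappa=2$, then $T\ge J\tau(Q-1)$, whatever the messages contain.*
2. *If there are only $A$ possible messages, then $\sum_{p=0}^{\kappa}\binom TpA^p\ge Q$.*

**Proof.** Put $q=4f+1$. Use a layered network with $2J+1$ layers after the core, in which every agent has exactly $q$ in-neighbors. Each of the first $2J$ layers has $q$ agents, and the last layer takes the rest. Let all delays equal $\tau$.

Let $U$ consist of $Q$ equally spaced points from $0$ to $\Delta$. Their spacing exceeds $2c$. We consider runs in which the agents of each layer share a cost $g_v$ with $v\in U$.

A *transcript* records what an agent broadcasts at each of the $T$ steps. By anonymity, the agents of a layer have the same transcript. Let $\Phi_v\sigma$ be the transcript of an agent with cost $g_v$ whose $q$ in-neighbors all have transcript $\sigma$. A core with cost $g_v$ has a transcript $\sigma_v$ satisfying $\Phi_v\sigma_v=\sigma_v$. We use two facts.

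- *Causality.* If $\sigma$ and $\sigma'$ agree before step $k$, then $\Phi_v\sigma$ and $\Phi_v\sigma'$ agree before step $k+\tau$.
- *Separation.* Two runs with different core costs have no transcript in common among layers $0,\dots,2J$. Otherwise, give the following layer the same cost in both runs. Its output would be the same in both, and so within $c$ of two different points of $U$.

By separation, the $Q$ transcripts $\sigma_v$ are distinct. Counting the possible transcripts proves (2).

For (1), let $e(v)$ be the step of the first event in $\sigma_v$, with $e(v)=T$ if there is none. It suffices to show that $|e(u)-e(v)|\ge J\tau$ for distinct $u,v\in U$. Suppose that this fails for some pair $u,v$.

Let $\theta$ be the earliest step at which a second event occurs in any of the transcripts
$$\Phi_b^{\,j}\sigma_a,\qquad a,b\in\{u,v\},\quad1\le j\le J,\tag{10}$$
with $\theta=T$ if there is none. This list includes $\sigma_u$ and $\sigma_v$.

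Let $\{a,a'\}=\{u,v\}$. The transcripts $\sigma_a$ and $\sigma_{a'}$ are both silent before $\min\{e(u),e(v)\}$. By causality, $\Phi_a^J\sigma_{a'}$ and $\Phi_a^J\sigma_a=\sigma_a$ agree before step $\min\{e(u),e(v)\}+J\tau$, which exceeds $e(a)$. So they have the same first event, including its content, or both are silent throughout. Neither has a second event before $\theta$. Hence
$$\Phi_a^J\sigma_{a'}\text{ and }\sigma_a\text{ agree before step }\theta.\tag{11}$$

If $\theta=T$, then (11) contradicts separation. Otherwise, choose $a,b,j$ such that $\Phi_b^{\,j}\sigma_a$ has its second event at $\theta$. By (11) and causality, $\Phi_b^{\,j}\Phi_a^J\sigma_{a'}$ agrees with $\Phi_b^{\,j}\sigma_a$ up to and including step $\theta$. Both have used their two events by then, so they are equal. They occur in layers $J+j\le2J$ and $j$ of runs with different core costs. This again contradicts separation. ∎

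**Remark 4.** Corollary 1 and Theorem 3 show that the worst-case number of events per agent is exactly two. By Theorem 4(1), for fixed $f$, no anonymous two-event algorithm is faster than RDO-P by more than a constant factor in the worst case. This remains true if that algorithm sends real numbers and is never attacked.

### 3.5. The trade-off between events and time

Repeating RDO-P on a shorter interval saves time. The difficulty is that the agents do not know a common short interval containing their values. We therefore work with residues, using two different offsets.

**Theorem 5.** *Let Assumptions 1 and 2 hold, let $\mathcal M$ be $f$-local, and let $\mathrm C_{f+1}$ hold. For every integer $m\ge1$, an anonymous local algorithm achieves the error range $c$ with $4m-2$ pulses per benign agent in at most*
$$68\,mn\tau\big\lceil(\Delta/c)^{1/m}\big\rceil$$
*steps.*

**Proof.** Put $\rho=\lceil(\Delta/c)^{1/m}\rceil$ and $K=16n\tau\rho$. By (5), a call on an interval of length $R$ gives benign outputs within $R/(8\rho)$ of each other. A first call on $[0,\Delta]$ thus gives values in $\Psi$ with spread at most $\Delta/\rho$.

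Suppose that the current benign values $z_i$ span an interval $I$ of length at most a known number $w$. The agents make two further calls, first with offset $o=0$ and then with $o=4w$. In each call, agent $i$ writes its current value as
$$z_i=o+8wb_i+u_i,\qquad b_i\in\mathbb Z,\quad0\le u_i<8w.$$
It runs RDO-P on $[0,8w]$ with input $u_i$ and obtains $u_i'$. If $w<u_i<7w$, it replaces $z_i$ by $o+8wb_i+u_i'$. Otherwise it keeps $z_i$.

If agent $i$ replaces its value, then $b_j=b_i$ for all benign $j$. By Lemma 2, the new value lies in the interval spanned by the previous benign values. This interval therefore never grows.

The lattices $8w\mathbb Z$ and $4w+8w\mathbb Z$ are at distance $4w$ from each other. So $I$ is at distance more than $w$ from at least one of them. In the corresponding call, all benign agents replace their values, and the spread becomes at most $w/\rho$.

After $m-1$ such pairs of calls, the spread is at most $\Delta\rho^{-m}\le c$. There are $2m-1$ calls in all, each taking $2K+\tau+1\le34n\tau\rho$ steps. ∎

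**Remark 5.** Fix $\kappa\ge2$, $f$, $\tau$ and $n\ge16f+5$. By Theorems 4(2) and 5, the best time of an anonymous algorithm with $\kappa$ pulses lies between
$$\Omega\big((\Delta/c)^{1/\kappa}\big)\quad\text{and}\quad O\big((\Delta/c)^{1/\lfloor(\kappa+2)/4\rfloor}\big).$$
Taking $m=\lceil\log_2(\Delta/c)\rceil$ gives $O(n\tau\log(\Delta/c))$ steps with $O(\log(\Delta/c))$ pulses.

Repetition also removes the need to know $n$ and $\Delta$, if only asymptotic convergence is required.

**Corollary 2.** *Let the benign minimizer sets be arbitrary nonempty compact intervals. Let $\mathcal M$ be $f$-local and let $\mathrm C_{f+1}$ hold. Assume the timing of Assumption 2, but let the agents know only $f$ and $\tau$. Choose positive $R_p\to\infty$ and $h_p\to0$ with $2R_p/h_p\in\mathbb N$. Then there is an algorithm whose benign states stay in $\Psi$ and converge to a common limit. After $2p$ pulses per agent, their spread is at most $2n\tau h_p$ whenever $\Psi\subset(-R_p,R_p)$.*

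**Proof.** Each agent starts at its least minimizer. In call $p$, it clips its state to $[-R_p,R_p]$ and runs RDO-P on that interval with step $h_p$. It adopts the output unless the output is an endpoint of the interval.

An interior point between two clipped states also lies between the unclipped states. By Lemma 2, the intervals spanned by the benign states are therefore nested. Once $\Psi\subset(-R_p,R_p)$, every benign agent adopts its output, and (5) applies. ∎

### 3.6. Extension to higher-dimensional space

Let each benign agent now know a minimizer $x_i\in[0,\Delta]^d$ of its cost. Running RDO-P on each coordinate uses $2d$ pulses and needs only $\mathrm C_{f+1}$. It gives approximate agreement in the bounding box of the benign minimizers. With vector messages and more robustness, the outputs stay in their convex hull.

**Theorem 6.** *Let Assumption 2 hold, and consider an $f$-local Byzantine attack. Suppose that the subgraph induced by $\mathcal B$ is $(df+1)$-robust, as it is when $\mathcal G$ is $((d+1)f+1)$-robust. For $0<c<\Delta$, an anonymous local algorithm with $2d$ events per benign agent gives, in $O(dn\tau\Delta/c)$ steps, outputs with*
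$$z_i\in\operatorname{conv}\{x_j:j\in\mathcal B\},\qquad\|z_i-z_j\|_\infty\le c\qquad(i,j\in\mathcal B).$$
*Each message contains one point of $\mathbb R^d$ and the index of the sweep.*

**Proof.** Take $r=df+1$ and $K=\lceil2n\tau\Delta/c\rceil$. For each coordinate $e=1,\dots,d$ in turn, run a downward and an upward sweep with the timing of Algorithm 1. At each step, let $H$ be the hyperplane on which coordinate $e$ equals the current level. Call a point *passed* if its coordinate $e$ is at least the level in a downward sweep, or at most the level in an upward sweep.

In each sweep, an agent fires as soon as one of the following holds, checked in this order.

- *Its own point is passed.* It keeps this point and broadcasts it.
- *It has received passed points for this sweep from $r$ distinct in-neighbors.* Call them $p_1,\dots,p_r$. Let $p_j'$ be the point where the segment from its own point to $p_j$ meets $H$. The agent adopts and broadcasts a point of
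$$\bigcap_{I\subseteq\{1,\dots,r\},\ |I|=r-f}\operatorname{conv}\{p_j':j\in I\}.\tag{12}$$

The set (12) is the safe area of [20,21], taken inside $H$. Any $d$ of the index sets omit at most $df<r$ indices in total, so their hulls share a point. Since $H$ has dimension $d-1$, Helly's theorem shows that (12) is nonempty.

One of the index sets contains only benign senders. By induction on the step, all benign points therefore stay in the convex hull of the benign points at the start of the sweep.

Coordinate $e$ is updated by the formulas for $y_i$ and $z_i$ in Algorithm 1. A benign message is passed when it is sent and remains passed, so it is counted on arrival. The sufficiency proof of Theorem 1 now applies with $\mathcal W=\mathcal B$. In that case Step 2 does not use rule (b), and the invariance of the convex hull replaces Lemma 2. After the two sweeps, the spread in coordinate $e$ is at most $2n\tau h\le c$. Later sweeps cannot increase it, since the convex hull never grows. ∎

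For $f$-total attacks, requiring this graph condition for every $\mathcal M$ gives Condition SC of [12].

## 4. Case study

Both examples are computed by hand.

### 4.1. RDO-P with microgrid costs

Take the six benign quadratic costs of [8, Section 4.4]. For agents $3,\dots,8$, the minimizers are $6,\ 6.25,\ 12.5,\ 4,\ 5,\ 10$, so $\Psi=[4,12.5]$. We use the complete graph on eight agents, with agents 1 and 2 malicious. Set $f=2$, $\tau=1$, $\Delta=16$ and $h=0.01$. The bound (5) is then $0.16$.

Suppose first that the attackers are silent. Agents 5, 8 and 4 fire at steps 350, 600 and 975, when the level reaches their minimizers. The other benign agents fire at step 976, at level $6.24$. In the upward sweep, these three agents fire at level $6.24$, and the rest follow one step later. Table 2 lists this run and two others, in which each attacker sends a single pulse.

**Table 2.** RDO-P under three attacks.

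| Attack | Range of $y_i$ | Range of $z_i$ | Events per benign agent |
|---|---|---|---|
| Silence | $[6.24,\ 12.5]$ | $[6.24,\ 6.25]$ | 2 |
| Pulse at step 700 | $[8.99,\ 12.5]$ | $[8.99,\ 9.00]$ | 2 |
| Pulse at step 0 | $[12.49,\ 12.5]$ | $[12.49,\ 12.5]$ | 2 |

In the first two runs, the downward sweep leaves the agents far apart, and the upward sweep brings them together. The attackers can move the point of agreement inside $\Psi$, as (1) permits. They cannot prevent agreement or cause extra events.

### 4.2. Comparison with a fixed threshold

A trigger with a fixed positive threshold can stop communicating before the states reach $\Psi$. Run RDO-E [8] without attackers on a complete graph with $n\ge2f+2$. In the notation of [8], $c_0>0$ is the constant part of the threshold, $\gamma$ the gain, $\beta$ the lower bound on the weights, and $\alpha(k)$ the step size.

Give every agent the cost $p|x|$, where $0<p\le c_0\gamma\beta/\sup_k\alpha(k)$. Start all states and auxiliary variables at $1+c_0$. Each agent retains at least one in-neighbor. So, until an event occurs, the displacement $e_i(k)=1+c_0-x_i(k)$ satisfies
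$$0\le e_i(k+1)\le(1-\gamma\beta)e_i(k)+p\alpha(k).$$
By induction, $e_i(k)\le c_0$, and no event ever occurs. All states remain at least $1$, although $\Psi=\{0\}$.

The optimality statements in [8, Theorems 3 and 4] therefore need an additional hypothesis when $c_0>0$. None of our proofs uses them. In this example, RDO-P outputs $0$.

## 5. Conclusion and future work

With a common clock, bounded delays and a known range for the minimizers, two pulses per agent bring the benign agents arbitrarily close together inside the scalar safety interval. This works on every network on which any safe local algorithm can succeed. In the worst case, no local algorithm does it with one event. A smaller error range costs time but no further events, and additional pulses reduce the time at the rate given by Theorems 4 and 5.

Several questions remain open:

- What is the exact time exponent for $\kappa\ge3$ pulses, and can real-valued messages improve it?
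- Can the factor $f+1$ between the two-event time bounds be removed?
- Must the number of events grow with the dimension?
- How many events are needed with message losses or time-varying graphs?
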